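# Universality Horizons of Seasonal Multi-Task Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-task kernels $K=\sum_j G_jB_j$ on the real line, where $G_j$ is a universal kernel on a circle of length $L_j$ and $B_j$ is a positive semi-definite $n\times n$ matrix. Such a kernel is universal only on intervals up to a certain length, which we call its horizon. For rationally independent periods we prove that the horizon lies between $\beta-c_n\max_jL_j$ and $\beta$, where $\beta$ is the minimum of $\sum_jL_j\dim(B_jW)/\dim W$ over nonzero subspaces $W$. We determine the best constant $c_n$ for every $n$. It is a maximum of averages of binary digit sums and equals $\frac12\log_2n$ when $n$ is a power of two. We also show that the horizon is approximated by finite linear systems with an explicit error, and that it depends on the independent periods with Hölder exponent $1/2$ and in general no better.

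**Keywords.** Multi-task kernels, universal approximation, periodic kernels, Fine–Wilf theorem, generalized Wronskians.

## 1. Introduction

A standard way to learn several related time series is to add up latent signals, each of which enters the tasks in prescribed directions. The resulting kernel is a sum of scalar kernels $G_j$ multiplied by matrices $B_j$ (see Álvarez et al., 2012, and references therein). Caponnetto et al. (2008, Theorem 13) proved that, when every $G_j$ is universal, the sum is universal precisely when $\sum_jB_j$ is positive definite. In that case the arrangement of the ranges of the $B_j$ is irrelevant as long as they span the output space.

Periodic kernels, which model seasonal signals, do not meet this hypothesis. They are transformation kernels whose underlying map is not one-to-one, so Proposition 17 of the same paper shows that they are not universal. Still, a kernel of period $L_j$ can be universal on every interval shorter than $L_j$, and several such kernels can cooperate on longer intervals. We ask how far this cooperation goes. *On how long an interval is a sum of periodic separable kernels universal, and how does the answer depend on the way the tasks share the seasons?*

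For one task, the sum of the periods is a familiar critical length. It occurs in the uniqueness theorems of Fine and Wilf (1965) and in the oscillation theorem of Haraux and Komornik (1985). Sun (2005) treats several integer periods and values in an abelian group, but does not confine the summands to different subspaces. Families of vector exponentials are studied by Avdonin and Ivanov (1995). For the related problem of Ingham inequalities, Barhoumi et al. (2009) place the critical length between two bounds which differ by a factor $n$, and show that general families fill this range. In the kernel literature, Carmeli et al. (2010) give conditions for translation invariant multi-task kernels to be universal, and Guella (2020) shows that universality cannot be tested on scalar projections. To our knowledge, these works leave our question open.

For rationally independent periods we answer it up to an additive error which does not grow with the number of seasons, and we find the worst case of this error exactly. The main term comes from the subspace inequalities that govern the Brascamp–Lieb inequality (Bennett et al., 2008). Three established ideas enter the proof. The first is to cut a solution down to a finite set with small boundary, as in Elek (2003). The second is to compare the size of a Wronskian with its order of vanishing, as in Roth (1955) and in polynomial $abc$ theorems (see e.g. de Bondt, 2007). The third is the edge-isoperimetric inequality of the cube.

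Section 2 defines the horizon and describes two examples. Section 3 contains the main result, Theorem 4. In Section 4 we examine the horizon as a function of the periods. Section 5 analyzes concrete kernels, which show that our constants and our Hölder exponent are optimal.

## 2. Seasonal Kernels

Throughout, $\mathcal Y=\mathbb R^n$ and $\mathbb N_m=\{1,\dots,m\}$. A continuous multi-task kernel $K$ is *universal on* a compact set $\mathcal Z$ if the functions $K(\cdot,x)y$, with $x\in\mathcal Z$ and $y\in\mathcal Y$, span a dense subspace of $\mathcal C(\mathcal Z,\mathcal Y)$. A vector $L\in(0,\infty)^m$ is *independent* if its entries are linearly independent over $\mathbb Q$. Almost every $L$ has this property. Table 1 lists the main symbols.

| notation | meaning |
|---|---|
| $n$, $m$ | number of tasks, number of seasons |
| $\lvert L\rvert$, $L_{\max}$ | $\ell^1$ norm and largest entry of $L$ |
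| $e_j$, $\mathbf 1$ | coordinate vector, vector of ones |
| $r$ | $\sum_j\operatorname{rank}B_j$ |
| $\tau$ | horizon, see Definition 1 |
| $\beta$, $\beta_1$ | subspace bounds, see (3) |
| $h(k)$, $c_n$ | binary digit sums and the sharp constant, see (4) |

Table 1: Notation.

**Definition 1** *A seasonal kernel with periods $L\in(0,\infty)^m$ is a kernel*
$$K(x,t)=\sum_{j\in\mathbb N_m}G_j(x,t)B_j,\qquad x,t\in\mathbb R,\tag{1}$$
*where $B_j$ is a symmetric positive semi-definite $n\times n$ matrix and $G_j$ is a continuous universal scalar kernel on $\mathbb R/L_j\mathbb Z$, viewed as a kernel on $\mathbb R$. Its horizon $\tau$ is the infimum of those $T>0$ for which $K$ is not universal on $[0,T]$.*

A typical choice is $G_j(x,t)=\exp(\cos(2\pi(x-t)/L_j))$.

**Definition 2** *A compactly supported $\mathcal Y$-valued Borel measure $\mu$ is balanced if $B_j\int g\,d\mu=0$ for every $j\in\mathbb N_m$ and every continuous $L_j$-periodic function $g$. A function $u:\mathbb R\to\mathcal Y$ with bounded support is balanced if*
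$$\sum_{l\in\mathbb Z}B_ju(x+lL_j)=0,\qquad x\in\mathbb R,\ j\in\mathbb N_m.\tag{2}$$

Both notions are invariant under translation. A finitely supported function $u$ is balanced if and only if the measure $\sum_xu(x)\delta_x$ is. If $\mu$ is balanced and $\varphi$ is continuous with compact support, then $\mu*\varphi$ is a balanced function, as the choice $g(t)=\sum_l\varphi(x+lL_j-t)$ shows.

**Proposition 3** *A seasonal kernel is universal on a compact set $\mathcal Z$ if and only if $\mathcal Z$ supports no nonzero balanced measure.*

**Proof** By Caponnetto et al. (2008, Theorem 11), universality fails exactly when some nonzero measure $\mu$ on $\mathcal Z$ satisfies $\int K(t,x)\,d\mu(x)=0$ for all $t\in\mathcal Z$. Every balanced measure satisfies this equation. Conversely, integrating the equation against $\mu$ gives
$$\sum_{j\in\mathbb N_m}\sum_{p\in\mathbb N_n}\iint G_j(t,x)\,d\nu_{jp}(t)\,d\nu_{jp}(x)=0,$$
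where $\nu_{jp}$ is the $p$-th coordinate of $B_j^{1/2}\mu$. Each term is the squared norm of $\int G_j(\cdot,x)\,d\nu_{jp}(x)$ in the reproducing kernel Hilbert space of $G_j$. Hence $\nu_{jp}$ annihilates all sections of $G_j$, and therefore all continuous $L_j$-periodic functions. ■

Thus $\tau$ is the infimum of the diameters of the supports of nonzero balanced measures. The kernel is universal on every interval shorter than $\tau$ and on no interval longer than $\tau$. The horizon does not depend on the choice of the $G_j$, so we fix the matrices and write $\tau(L)$.

We shall compare it with
$$\beta(L):=\min_{\{0\}\ne W\subseteq\mathcal Y}\frac{\sum_jL_j\dim(B_jW)}{\dim W},\qquad \beta_1(L):=\min_{y\ne0}\sum_{j:\,B_jy\ne0}L_j,\tag{3}$$
where $W$ runs over linear subspaces. Both are minima of finitely many linear functions of $L$, and $\beta\le\beta_1$. The inequality $T\le\beta(L)$ is the dimension condition of Bennett et al. (2008) with exponents $L_j/T$.

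The claims in the next two examples are proved in Section 5.

**Example 1** *Let $m\ge n$ and $B_j=v_jv_j^{\top}$, where any $n$ of the vectors $v_j$ are linearly independent. If $m=2n-1$ and $L$ is independent and close to $\mathbf 1$, then the horizon is close to $1$. The least horizon of a scalar projection $(y,K(x,t)y)$, $y\neq0$, is close to $n$.*

**Example 2** *In Example 1, let $m=n+1$, $v_j=e_j$ for $j\le n$, and $v_m=-\mathbf 1$. Each task then has its own season, and one further season is shared. If $n=2$, $L$ is independent, $L_1<L_2<L_3$ and $L_2+L_3<3L_1$, then $\tau(L)=L_2+L_3-L_1$.*

In particular, lengthening a period can shorten the horizon.

## 3. The Horizon by Subspaces

Let $h(k)$ be the total number of ones in the binary expansions of $0,1,\dots,k-1$, and put
$$c_n:=\max_{k\in\mathbb N_n}\frac{h(k)}k.\tag{4}$$
The first values are $0,\frac12,\frac23,1,1,\frac76,\frac97,\frac32$. The edge-isoperimetric theorem (Harper, 1964; Hart, 1976) states that

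> any $k$ vertices of a cube $\{0,1\}^s$ span at most $h(k)$ edges.

We also recall that $h(k)\le\frac k2\log_2k$, with equality when $k$ is a power of two. Hence $\frac12\lfloor\log_2n\rfloor\le c_n\le\frac12\log_2n$.

**Theorem 4** *Every seasonal kernel with $n$ tasks and independent periods satisfies*
$$\beta(L)-c_nL_{\max}\le\tau(L)\le\beta(L).$$
*If every $B_j$ has rank at most one, then $c_n$ may be replaced by $1-1/n$. For each $n$, both constants are best possible. The upper bound holds for all periods.*

**Proof** The upper bound is Lemma 5. The lower bounds follow from (7) and Proposition 9 below. Optimality is shown in Propositions 11 and 12. ■

Some arithmetic hypothesis is needed for the lower bound: if $L=\mathbf 1$ and every $B_j$ is the identity, then $\tau=1$ and $\beta=m$. For $n=1$ the theorem gives $\tau=\beta$. So, for independent periods, $\beta_1$ is the least horizon of a scalar projection of $K$.

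We begin with two counting arguments. Let $\Gamma=L_1\mathbb Z+\dots+L_m\mathbb Z$ and let $Q\subset\Gamma$ be finite. A *$j$-boundary pair* is a pair $\{\gamma,\gamma+L_j\}$ with exactly one element in $Q$. Let $b_j(Q)$ be the number of such pairs, and set
$$b(Q):=\sum_j\operatorname{rank}(B_j)\,b_j(Q).$$
The group $\Gamma$ is free abelian of finite rank, so large boxes relative to a basis make $b(Q)/\#Q$ arbitrarily small. For a finite set $E\subset\mathbb R$ and an interval $I$ we have
$$\int_{\mathbb R}\#\big((s+E)\cap I\big)\,ds=\operatorname{length}(I)\,\#E.\tag{5}$$

**Lemma 5** *For all periods, $\tau(L)\le\beta(L)$.*

**Proof** Let $W$ attain the minimum in (3). Put $k=\dim W$ and $r_j=\dim B_jW$, and take $T>\beta(L)$. For $s\in\mathbb R$ let $X_s=(s+Q)\cap[0,T]$. The $W$-valued functions supported in $X_s$ form a space of dimension $k\,\#X_s$. On this space, (2) imposes at most $r_j$ linear equations for each coset of $L_j\mathbb Z$ that meets $X_s$.

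Let $x$ be the least point of $X_s$ in such a coset. Then either $x\in[0,L_j)$ or $x-L_j\notin s+Q$. By (5), the number of these cosets has integral at most $L_j\#Q+Tb_j(Q)$. The number of unknowns minus the number of equations therefore has integral at least
$$k\,(T-\beta(L))\,\#Q-Tb(Q).$$
This is positive for a suitable $Q$. Some $X_s$ then supports a nonzero balanced function, so $\tau(L)\le T$. ■

The next lemma replaces an arbitrary balanced measure by a finitely supported one.

**Lemma 6** *Let $L$ be arbitrary, let $\tau(L)<T<S$, and suppose that $(S-T)\#Q>S\,b(Q)$. Then, for some $s\in\mathbb R$, the set $(s+Q)\cap[0,S]$ supports a nonzero balanced function.*

**Proof** Choose a balanced measure $\mu$ with $0\in\operatorname{supp}\mu\subseteq[0,T]$. Put $\varepsilon=S-T$, and let $\mathcal U$ be the space of balanced functions that vanish outside $[0,S]$.

Consider points $0<x_1<\dots<x_p<\varepsilon$, and take $\delta>0$ smaller than every gap in this chain. Since $0\in\operatorname{supp}\mu$, there is a continuous $\varphi$ supported in $[-\delta,\delta]$ with $(\mu*\varphi)(0)\ne0$. The functions $u_i=(\mu*\varphi)(\cdot-x_i)$ belong to $\mathcal U$. They satisfy $u_i(x_i)\ne0$ and $u_i(x_l)=0$ for $l<i$, so their restrictions to $\{x_1,\dots,x_p\}$ are linearly independent. Consequently, the space of truncations $\mathcal U_s:=\{u\chi_{s+Q}:u\in\mathcal U\}$ satisfies
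$$\dim\mathcal U_s\ge\#\big((s+Q)\cap(0,\varepsilon)\big).\tag{6}$$

We now count the equations (2) on $\mathcal U_s$. Let $C$ be a coset of $L_j\mathbb Z$. If $C\cap[0,S]$ is contained in $s+Q$ or is disjoint from it, the equation for $C$ holds automatically. Otherwise the arithmetic progression $C\cap[0,S]$ contains the translate by $s$ of a $j$-boundary pair. It is therefore enough to impose $\operatorname{rank}B_j$ scalar equations for each $j$-boundary pair whose translate lies in $[0,S]$.

The number of these equations has integral at most $Sb(Q)$, while the right side of (6) has integral $\varepsilon\#Q$. For some $s$ the dimension exceeds the number of equations. ■

Hence, for all periods, the horizon is also the infimum of the diameters of finite sets on which the Gram matrix of $K$ is singular.

We translate this into algebra. Let $\mathcal R=\mathbb R[z_1^{\pm1},\dots,z_m^{\pm1}]$ and define
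$$\mathcal P:=\{F\in\mathcal R^n:\ 1-z_j\text{ divides }B_jF\text{ for every }j\in\mathbb N_m\}.$$
The *width* of a nonzero scalar or vector Laurent polynomial $F=\sum_aF_az^a$ is
$$w_L(F):=\max\{(a-a')\cdot L:\ F_a\ne0,\ F_{a'}\ne0\}.$$
For $N\ge2$, let $\tau_N(L)$ be the least width of a nonzero $F\in\mathcal P$ with exponents in $\{0,\dots,N-1\}^m$. It can be found by finitely many rank computations. The choice $F=y\prod_j(1-z_j)$ shows that $\tau_N(L)\le|L|$.

Suppose that $L$ is independent. The formula $u(s+a\cdot L)=F_a$ identifies $\mathcal P$ with the finitely supported balanced functions on $s+\Gamma$, and turns width into diameter. For $Q=\{a\cdot L:a\in\{0,\dots,N-1\}^m\}$ we have $\#Q=N^m$ and $b(Q)=2rN^{m-1}$. If $N>2r$, Lemma 6 gives $\tau_N(L)\le S$ whenever $(1-2r/N)S>\tau(L)$. We obtain
$$\Big(1-\frac{2r}N\Big)\tau_N(L)\le\tau(L)\le\tau_N(L),\qquad\text{and so}\qquad\tau(L)=\inf_{0\ne F\in\mathcal P}w_L(F).\tag{7}$$
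The first inequality is trivial for $N\le2r$.

This form of the problem allows us to differentiate in each season separately. Put $D_j=z_j\,\partial/\partial z_j$. A set $A\subset\mathbb Z_+^m$ is a *lower set* if $\alpha-e_j\in A$ whenever $\alpha\in A$ and $\alpha_j>0$. We need two lemmas, both proved in the appendix. The first is a version of the Wronskian criterion of Walker (2005).

**Lemma 7** *If the coefficients of $F\in\mathcal R^k$ span $\mathbb R^k$, then there is a lower set $A$ with $k$ elements such that $\det(D^\alpha F:\alpha\in A)\ne0$.*

**Lemma 8** *Let $A$ be a lower set with $k$ elements, and let $d_j=\#\{\alpha\in A:\alpha_j>0\}$. Then $\sum_jd_j\le h(k)$, and at most $k-1$ of the $d_j$ are nonzero.*

**Proposition 9** *If $L$ is independent and $0\ne F\in\mathcal P$, then $w_L(F)\ge\beta(L)-c_nL_{\max}$. If every $B_j$ has rank at most one, then $w_L(F)\ge\beta(L)-(1-1/n)L_{\max}$.*

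**Proof** Let $W$ be the span of the coefficients of $F$, and put $k=\dim W$ and $r_j=\dim B_jW$. Express $F$ in a basis of $W$. Lemma 7 provides a lower set $A$ for which
$$\Delta:=\det(D^\alpha F:\alpha\in A)\ne0.$$
A change of basis multiplies $\Delta$ by a nonzero constant. Every exponent of $\Delta$ is a sum of $k$ exponents of $F$, so $w_L(\Delta)\le k\,w_L(F)$.

Fix $j$. Choose a basis $y_1,\dots,y_k$ of $W$ whose last $k-r_j$ vectors span $W\cap\ker B_j$, and write $F=\sum_if_iy_i$. The vectors $B_jy_i$ with $i\le r_j$ are linearly independent, so $1-z_j$ divides $f_i$ for these $i$. It also divides $D^\alpha f_i$ whenever $i\le r_j$ and $\alpha_j=0$. Only $d_j$ columns of the determinant have $\alpha_j>0$. Hence every term in its expansion is divisible by $(1-z_j)^{r_j-\min(r_j,d_j)}$.

The elements $1-z_j$ are non-associate primes of the factorial ring $\mathcal R$, so the product of these powers divides $\Delta$. Widths add under multiplication in $\mathcal R$, because the extreme monomials multiply. Therefore
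$$k\,w_L(F)\ge\sum_jL_j\big(r_j-\min(r_j,d_j)\big)\ge k\beta(L)-L_{\max}\sum_j\min(r_j,d_j).$$
By Lemma 8, the last sum is at most $h(k)\le c_nk$. If all $r_j\le1$, it is at most $k-1\le(1-1/n)k$. ■

## 4. Further Properties of the Horizon

One might hope that the gap between $\tau$ and $\beta$ occurs only for special matrices. We now show that it occurs densely wherever the minimum defining $\beta$ is not attained on a line.

**Theorem 10** *Fix the matrices $B_j$. The restriction of $\tau$ to independent periods has a unique continuous extension $\bar\tau$ to $(0,\infty)^m$, with the following properties.*

1. *If $\ell=\max(|L|,|L'|)$, then $|\bar\tau(L)-\bar\tau(L')|\le\sqrt{8r\ell\,|L-L'|}$.*
2. *The function $\bar\tau$ takes integer values at integer points, and its gradient is an integer vector at every point of differentiability.*
3. *If $\bar\tau(L)=\beta(L)<\beta_1(L)$, then $\bar\tau$ is not differentiable at $L$. Consequently, $\bar\tau<\beta$ on a dense open subset of $\{\beta<\beta_1\}$.*

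**Proof** The case $r=0$ is trivial, so let $r\ge1$. The functions $\tau_N$ are defined for all periods. They are homogeneous of degree one, nonincreasing in $N$, and satisfy
$$|\tau_N(L)-\tau_N(L')|\le(N-1)|L-L'|.$$
Put $\bar\tau=\lim_N\tau_N$. By (7), it agrees with $\tau$ at independent points. At those points, (7) and Lemma 5 give $(1-2r/N)\tau_N\le\min(\tau_M,\beta)$ for all $M,N\ge2$. By continuity this holds everywhere. Taking limits, we find for all $L$ that
$$\tau_N(L)-\frac{2r|L|}N\le\bar\tau(L)\le\tau_N(L),\qquad\bar\tau(L)\le\beta(L).\tag{8}$$

For the first statement, let $\eta=|L-L'|>0$. Since $\eta<2\ell$, the integer $N=\lceil\sqrt{2r\ell/\eta}\,\rceil$ is at least two. Then (8) gives
$$|\bar\tau(L)-\bar\tau(L')|\le(N-1)\eta+\frac{2r\ell}N\le\sqrt{8r\ell\eta}.$$
In particular $\bar\tau$ is continuous. Uniqueness follows because independent points are dense.

At an integer point every width is an integer, and hence so is $\bar\tau$. Suppose that $\bar\tau$ is differentiable at $L$, and let $p_q$ be the vector of integer parts of $qL$. Both $p_q/q$ and $(p_q+e_j)/q$ lie within $O(1/q)$ of $L$. By homogeneity, the integers $\bar\tau(p_q+e_j)-\bar\tau(p_q)$ converge to $\partial_j\bar\tau(L)$ as $q\to\infty$. This proves the second statement.

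Finally, suppose that $\bar\tau(L)=\beta(L)$, and let $W$ attain the minimum in (3). The linear function with coefficients $\dim(B_jW)/\dim W$ dominates $\bar\tau$ and agrees with it at $L$. If $\bar\tau$ is differentiable there, these coefficients form its gradient, so they are integers. Each $B_j$ is then zero or injective on $W$, and any nonzero $y\in W$ shows that $\beta_1(L)=\beta(L)$. This proves the first part of the third statement.

Since $\beta$ is piecewise linear, it follows that $\bar\tau$ cannot equal $\beta$ on a nonempty open subset of $\{\beta<\beta_1\}$. The set $\{\bar\tau<\beta\}$ is open by continuity. ■

## 5. Concrete Kernels

### 5.1 Rank-One Kernels

Consider Example 1. A subspace of dimension $k$ is orthogonal to at most $n-k$ of the vectors $v_j$, and any $n-k$ of them are orthogonal to some such subspace. If $L_1\le\dots\le L_m$, it follows that
$$\beta(L)=\min_{k\in\mathbb N_n}\frac{L_1+\dots+L_{m-n+k}}k,\qquad\beta_1(L)=L_1+\dots+L_{m-n+1}.\tag{9}$$

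**Proposition 11** *The constant $1-1/n$ in Theorem 4 is best possible.*

**Proof** Take $m=2n-1$. By (9), $\beta(\mathbf 1)=2-1/n$. By (8) and Theorem 10, $\bar\tau(\mathbf 1)$ is an integer not exceeding this number. The rank-one lower bound and continuity give $\bar\tau(\mathbf 1)\ge1$. Thus $\bar\tau(\mathbf 1)=1$, and $(\beta(L)-\tau(L))/L_{\max}$ tends to $1-1/n$ as $L\to\mathbf 1$ through independent points. ■

Since $\beta_1(\mathbf 1)=n$, this also proves the claims in Example 1.

### 5.2 Hypercube Kernels

**Proposition 12** *The constant $c_n$ in Theorem 4 is best possible.*

**Proof** We may assume that $n\ge2$. Choose $k\le n$ with $h(k)=c_nk$, and put $s=\lceil\log_2k\rceil$. We shall construct $m=3s$ matrices and a nonzero $F\in\mathcal P$ such that
$$w_{\mathbf 1}(F)\le s,\qquad\beta(\mathbf 1)\ge s+c_n.\tag{10}$$
Since $\tau(L)\le w_L(F)$ for independent $L$, the result then follows by letting $L\to\mathbf 1$.

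*The matrices.* Identify $A=\{0,\dots,k-1\}$ with a subset of $\{0,1\}^s$ by writing $\alpha=\sum_i\alpha_i2^{i-1}$. Put
$$A_i=\{\gamma\in A:\gamma_i=0,\ \gamma+2^{i-1}\in A\}.$$
The edges of $A$ in direction $i$ are the pairs $\{\gamma,\gamma+2^{i-1}\}$ with $\gamma\in A_i$. Each $\alpha\in A$ with $\alpha_i=1$ is the upper end of exactly one of them, so $A$ spans $h(k)$ edges in all. For $y\in\mathbb R^A$ define
$$P_{i1}y=(y_\alpha)_{\alpha\in A,\,\alpha_i=0},\qquad P_{i2}y=(y_{\gamma+2^{i-1}})_{\gamma\in A_i},\qquad P_{i3}y=(y_{\gamma+2^{i-1}}-y_\gamma)_{\gamma\in A_i}.$$
On $\mathcal Y=\mathbb R^A\oplus\mathbb R^{n-k}$ take the matrices $B_{il}=P_{il}^\top P_{il}\oplus I$, with corresponding variables $z_{il}$.

*The polynomial.* Let
$$f_i=(1-z_{i1})(z_{i3}-z_{i2}),\qquad g_i=(1-z_{i2})(z_{i3}-z_{i1}).$$
Then $g_i-f_i=(1-z_{i3})(z_{i2}-z_{i1})$. Define the coordinate of $F$ indexed by $\alpha\in A$ to be $\prod_if_i^{1-\alpha_i}g_i^{\alpha_i}$, and let the last $n-k$ coordinates vanish. The entries of $P_{i1}F$, $P_{i2}F$ and $P_{i3}F$ are divisible by $f_i$, $g_i$ and $g_i-f_i$, respectively. Hence $F\in\mathcal P$. All its monomials have total degree between $s$ and $2s$, which gives the first inequality in (10).

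*Subspaces of $\mathbb R^A$.* Let $W\subseteq\mathbb R^A$. On $W\cap\ker P_{i1}$ the maps $P_{i2}$ and $P_{i3}$ agree and are injective. Thus $\dim(P_{i2}W\cap P_{i3}W)\ge\dim W-\dim P_{i1}W$. With $V_i=P_{i2}W+P_{i3}W$, this says that
$$\sum_{l=1}^3\dim P_{il}W\ge\dim W+\dim V_i.\tag{11}$$

Call the largest index of a nonzero coordinate of a vector its *pivot*. By Gaussian elimination, the number of pivots occurring in a subspace equals its dimension. Let $E$ be the set of pivots of $W$.

For every $y\in W$, the space $V_i$ contains both $(y_\gamma)_{\gamma\in A_i}$ and $(y_{\gamma+2^{i-1}})_{\gamma\in A_i}$. If the pivot of $y$ is an endpoint of the edge $\{\gamma,\gamma+2^{i-1}\}$, then one of these two vectors has pivot $\gamma$. So $\dim V_i$ is at least the number of edges in direction $i$ that meet $E$. The edge-isoperimetric theorem shows that $A\setminus E$ spans at most $c_n(k-\#E)$ edges. Therefore
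$$\sum_i\dim V_i\ge c_nk-c_n(k-\#E)=c_n\dim W.$$
Summing (11) over $i$ gives $\sum_{i,l}\dim P_{il}W\ge(s+c_n)\dim W$.

*General subspaces.* For $W\subseteq\mathcal Y$ put $W'=W\cap\mathbb R^A$. Since $\ker B_{il}=\ker P_{il}\subseteq\mathbb R^A$, we have
$$\dim B_{il}W=\dim P_{il}W'+\dim W-\dim W'.$$
As $3s\ge s+c_n$, summation gives $\sum_{i,l}\dim B_{il}W\ge(s+c_n)\dim W$. This is the second inequality in (10). ■

### 5.3 Kernels with One Shared Season

We finish with Example 2, which will show that the exponent in Theorem 10 is optimal. Starting from $L^{(0)}=L$, form $L^{(i+1)}$ by subtracting the smallest entry of $L^{(i)}$ from all the others. If $L$ is independent, the iterates remain positive and independent. They decrease to a limit $L^{(\infty)}$.

This is the fully subtractive algorithm. It is known to govern connectivity in circle percolation (Meester and Nowicki, 1989), in words with three periods (Castelli et al., 1999) and in discrete planes (see Berthé et al., 2013, and references therein). The next proof adapts that known reduction to balanced functions.

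**Proposition 13** *For the kernel of Example 2 with independent periods,*
$$\tau(L)=\sum_{i\ge0}\min_jL_j^{(i)}=\frac{|L|-|L^{(\infty)}|}n.$$

**Proof** Write $\theta_t\nu=\nu(\cdot-t)$. A scalar function with finite support in $[0,T]$ sums to zero on every coset of $L_j\mathbb Z$ exactly when it equals $\nu_j-\theta_{L_j}\nu_j$, where $\nu_j$ has finite support in $[0,T-L_j]$. Moreover, $y\mapsto((v_j,y))_j$ is an isomorphism from $\mathcal Y$ onto the vectors in $\mathbb R^m$ with zero sum. By Lemma 6, $\tau(L)$ is therefore the infimum of those $T$ for which
$$\sum_j\nu_j=\sum_j\theta_{L_j}\nu_j,\qquad\operatorname{supp}\nu_j\subseteq[0,T-L_j],\tag{12}$$
has a nonzero finitely supported solution.

This problem is symmetric in the indices, so suppose that $L_1$ is the smallest period. Replace $\nu_1$ by a new unknown $\nu_1'$ through
$$\theta_{L_1}\nu_1'=\nu_1+\sum_{j\ge2}\nu_j.\tag{13}$$
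The equation in (12) becomes $\nu_1'=\nu_1+\sum_{j\ge2}\theta_{L_j-L_1}\nu_j$. For a solution of (12), these two identities put the support of $\nu_1'$ in $[0,T-2L_1]$. Eliminating $\nu_1$ gives
$$\nu_1'+\sum_{j\ge2}\nu_j=\theta_{L_1}\nu_1'+\sum_{j\ge2}\theta_{L_j-L_1}\nu_j.$$
This is (12) with periods $L^{(1)}$ and length $T-L_1$. Conversely, given a solution of the new system, (13) defines a function $\nu_1$ supported in $[0,T-L_1]$ which solves the old one. The substitution is invertible, so $\tau(L)=L_1+\tau(L^{(1)})$.

Each step decreases $|L|$ by $n$ times the smallest entry. The smallest entries are therefore summable, and at least one coordinate tends to zero. If only one did, it would eventually always be the smallest and would stay constant, which is impossible. By Lemma 5 and (9), $\tau(L^{(i)})$ is at most the sum of the two smallest entries, so it tends to zero. Both formulas follow. ■

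Now let $n=2$, and put $\rho(L)=|L|-2\bar\tau(L)$. At independent points $\rho(L)=|L^{(\infty)}|$. If $L_3>L_1+L_2$, the algorithm preserves $L_3-L_1-L_2$ and sends the first two entries to zero. By continuity and symmetry we obtain two rules, valid for all positive $L$:

- If $L$ has a unique smallest entry, then $\rho(L)=\rho(L^{(1)})$.
- If $2L_{\max}\ge|L|$, then $\rho(L)=2L_{\max}-|L|$.

For the periods in Example 2 these rules give $\rho(L)=3L_1-L_2-L_3$, which is the formula stated there. In particular, $\rho(\mathbf 1)=1$ by continuity.

For independent $L$, we also see that $\tau(L)=|L|/2$ exactly when all iterates satisfy the triangle inequalities. This set of periods has measure zero (Meester and Nowicki, 1989) and corresponds to the Rauzy gasket (Arnoux and Starosta, 2013).

**Corollary 14** *The local Hölder exponent $1/2$ in Theorem 10 cannot be increased, even for two tasks and three seasons.*

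**Proof** Let $q\ge2$ be an integer and let $\eta\in\{0,1/(2q-1)\}$. After $q$ steps, each with a unique smallest entry, the algorithm sends $(q+1+\eta,\,q,\,2q)$ to
$$\big(1+\eta,\ 1-(q-1)\eta,\ 1-(q-1)\eta\big).$$
For $\eta=0$ this is $\mathbf 1$, where $\rho=1$. For the other value of $\eta$ it is a multiple of $(2,1,1)$, where $\rho=0$. Divide the two starting vectors by $q$. They converge to $(1,1,2)$ and lie at distance $1/(q(2q-1))$, while their values of $\rho$ differ by $1/q$. ■

## 6. Conclusion

For independent periods, the horizon of a seasonal multi-task kernel is given by a minimum over subspaces of the output space, up to a loss of at most $c_n$ times the longest period. The constant $c_n$ is exact for every number of tasks, and for rank-one matrices the loss is less than the longest period. The proof passes from annihilating vector measures to Laurent polynomials, where the seasons become separate variables.

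We have not decided universality on intervals of length exactly $\tau$, nor given a general lower bound for dependent periods. We also do not know whether the nowhere dense set on which $\bar\tau=\beta<\beta_1$ can have positive measure.

## Appendix

**Proof of Lemma 7** Let $\mathbb F=\mathbb R(z_1,\dots,z_m)$. For a real polynomial $p$ in $m$ variables we have $p(D)F=\sum_ap(a)F_az^a$. By interpolation on the finite set of exponents, the $\mathbb F$-span of the vectors $D^\alpha F$ contains every $F_a$. It therefore equals $\mathbb F^k$.

Order $\mathbb Z_+^m$ by total degree and then lexicographically. This order $\prec$ is preserved by addition, and each element has finitely many predecessors. Let $A$ consist of those $\alpha$ for which $D^\alpha F$ is not in the $\mathbb F$-span of $\{D^\gamma F:\gamma\prec\alpha\}$. The corresponding vectors form a basis of $\mathbb F^k$.

If $\alpha\notin A$, write $D^\alpha F=\sum_{\gamma\prec\alpha}f_\gamma D^\gamma F$ with $f_\gamma\in\mathbb F$. Applying $D_j$ gives
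$$D^{\alpha+e_j}F=\sum_{\gamma\prec\alpha}\big((D_jf_\gamma)D^\gamma F+f_\gamma D^{\gamma+e_j}F\big).$$
All indices on the right precede $\alpha+e_j$, so $\alpha+e_j\notin A$. Hence $A$ is a lower set. ■

**Proof of Lemma 8** Since $A$ is a lower set, $\sum_jd_j$ counts the pairs $\{\alpha-e_j,\alpha\}$ contained in $A$, and every coordinate of every $\alpha\in A$ is smaller than $k$. Replace each coordinate $t$ by a string of $t$ ones followed by $k-t$ zeros. This embeds $A$ in $\{0,1\}^{mk}$ and sends the counted pairs to distinct edges. The edge-isoperimetric theorem gives $\sum_jd_j\le h(k)$.

Finally, $d_j>0$ implies $e_j\in A$. As $A$ also contains $0$, this happens for at most $k-1$ indices. ■
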